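# Global descent and escape times for the Rayleigh-residual flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Shen's theorem that the only local minima of the squared Rayleigh residual $\rho$ are eigenlines. For every complex matrix and every unit vector $u$, critical or not, the projective ball of radius $r\le\pi/2$ about $u$ contains a point where $\rho\le\rho(u)\cos^2r$. This factor is optimal. We then study the time that the continuous gradient flow needs to reach residual norm $\varepsilon$ from a Haar-distributed start. For normal $n\times n$ matrices we prove a gap-free bound, whose leading term $(\log n)/(8\varepsilon^2)$ is sharp when the spectral diameter is $O(\varepsilon)$. For nonnormal matrices no bound polynomial in $1/\varepsilon$ and $\log n$ exists: we construct matrices of norm at most $4$, with $\log n\le\varepsilon^{-34}$, that require time $\exp(c\varepsilon^{-2/3})$. Adding steps along a least singular vector restores an $O(\varepsilon^{-2})$ bound for every matrix of bounded norm and every start.

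## 1. Introduction

Let $A\in M_n(\mathbb C)$, $n\ge2$. To a unit vector $u$ we attach
$$z(u)=u^*Au,\qquad R(u)=Au-z(u)u,\qquad \rho(u)=\|R(u)\|^2 .$$
Shen [1, Theorem 2.2] proved that at a critical point of $\rho$ on $\mathbb{CP}^{n-1}$ with $\rho>0$, the Hessian has an eigenvalue at most $-2\rho$. He proposed computing eigenpairs by running the negative gradient flow from random vectors. His theorem is infinitesimal and concerns critical points only. It gives no bound on
$$\tau_\varepsilon=\inf\{t\ge0:\rho(u(t))\le\varepsilon^2\},$$
and his trapping estimate for normal matrices [1, Theorem 5.5] is confined to a neighborhood of one critical torus. We obtain three global statements.

1. For every $A$, the residual can be decreased by the optimal factor $\cos^2r$ within distance $r$ of any point (Theorem 2.1). Shen's theorem is the limit $r\to0$ at a critical point.
2. For normal $A$ with spectral diameter $D\ge\varepsilon$, a Haar start has $\tau_\varepsilon\le\frac1{4\varepsilon^2}\log\frac{3nD^4}{\delta\varepsilon^4}$ with probability at least $1-\delta$ (Theorem 3.1). No gap or general position is assumed.
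3. For nonnormal $A$, a Haar start can have $\tau_\varepsilon>\exp(c\varepsilon^{-2/3})$ with high probability, although $\|A\|\le4$ and $\log n$ is polynomial in $1/\varepsilon$ (Theorem 4.1).

The time bounds concern the exact flow, not its Euler discretization. The matrices in the third statement are very large, and we do not decide whether a bound polynomial in $n$ and $1/\varepsilon$ holds.

Two lines of earlier work are close to ours. The first concerns the landscape. Burke, Lewis, and Overton [2] showed that $\sigma_{\min}(A-zI)$ has no positive local minima, and Cornean, Garde, Jensen, and Knörr [3] joined each point of a pseudospectrum to an eigenvalue by a path inside it. These results concern the variable $z$ and do not measure how far the vector moves. Also, $\rho$ is the squared norm of a holomorphic vector field, so the infinitesimal statement is akin to Griffiths' curvature argument for positive bundles [4].

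The second concerns saddle points. Random starts avoid strict saddles almost surely [5], but escape can take exponential time for specially constructed functions [6]. The same is true of fictitious play and regularized learning in potential games [7, 8]. From these examples we borrow the idea of geometrically growing waiting times. Our task is to realize it with the residual of a matrix and a Haar start.

Section 2 treats descent for arbitrary matrices. It also shows that adding curvature steps gives a dimension-free bound from every start. Section 3 proves the bound for normal matrices and its sharpness. Section 4 contains the nonnormal construction.

## 2. Descent for arbitrary matrices

We use the distance $\operatorname{dist}(u,w)=\arccos|u^*w|$ and put $H(\zeta)=(A-\zeta)^*(A-\zeta)$. Recall from [1, Section 2 and Proposition 3.1] that $\rho(u)=\min_\zeta\|(A-\zeta)u\|^2$ and that the flow is
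$$\dot u=-g,\qquad g=2\bigl(H(z(u))-\rho\bigr)u,\qquad \dot\rho=-\|g\|^2. \tag{2.1}$$

**Theorem 2.1.** *For every $A$ and every unit vector $u$ there is a compact connected set $\Gamma\subset\mathbb{CP}^{n-1}$, containing $[u]$ and an eigenline of $A$, such that*
$$\rho(w)\le\rho(u)\cos^2\operatorname{dist}(u,w)\qquad([w]\in\Gamma).$$
*Consequently, for $0\le r\le\pi/2$,*
$$\min_{\operatorname{dist}(u,w)\le r}\rho(w)\le\rho(u)\cos^2r .$$
*For no $r$ can the factor $\cos^2r$ be decreased, even when $n=3$.*

*Proof.* We continue along the classical backward-error perturbation. Put $A_t=A-tR(u)u^*$ for $0\le t\le1$, so that $A_1u=z(u)u$. The eigenvalues of a continuous family on an interval can be labeled continuously [9, Theorem II.5.2]. Choose a continuous eigenvalue $\zeta(t)$ of $A_t$ with $\zeta(1)=z(u)$.

The set $\{(t,[w]):A_tw=\zeta(t)w\}$ is compact. It projects onto $[0,1]$, and the fibers are projective subspaces, so it is connected. Let $\Gamma$ be its image in $\mathbb{CP}^{n-1}$. The fiber over $1$ contains $[u]$, and the fiber over $0$ consists of eigenlines of $A$. For a unit vector $w$ in the fiber over $t$,
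$$\rho(w)\le\|(A-\zeta(t))w\|^2=t^2\rho(u)|u^*w|^2 .$$
This proves the first assertion. The set $\Gamma$ either lies in the ball of radius $r$ or meets its boundary, which proves the second.

For optimality let $r<\pi/2$, $Ae_1=e_2$, $Ae_2=\mu e_3$, $Ae_3=0$ and $u=e_1$. Then $\rho(u)=1$ and
$$(A-z)w=(-zw_1,\;w_1-zw_2,\;\mu w_2-zw_3).$$
Suppose $|w_1|\ge\cos r$ and $\rho(w)\le1$, and take $z=z(w)$. The first coordinate gives $|z|\le1/\cos r$. The third gives $w_2=O(1/\mu)$. The second then gives $\rho(w)\ge\cos^2r-O(1/\mu)$. Let $\mu\to\infty$. ∎

If $u$ is critical and $\rho(u)>0$, then $\Gamma$ meets every small sphere about $[u]$. Comparing second-order terms shows that the Hessian has an eigenvalue at most $-2\rho(u)$. This is [1, Theorem 2.2]. We record a standard consequence.

**Corollary 2.2.** *For every $A$, almost every trajectory converges to an eigenline.*

*Proof.* By Łojasiewicz's theorem [10], every trajectory of a real-analytic gradient flow on a compact manifold converges to a critical point. At a critical point with $\rho>0$, the differential of the time-one map has an eigenvalue at least $e^{2\rho}>1$. For a $C^1$ diffeomorphism, the points whose orbits converge to such fixed points form a null set [5, Theorem 2]. ∎

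A descending direction can also be found explicitly. Put $B=A-z(u)$, and let $J$ be the compression of $B$ to $u^\perp$.

**Proposition 2.3.** *Let $\rho=\rho(u)>0$, and let $h\perp u$ be a unit right singular vector for the least singular value of $J$.*

1. *For $h'=h$ or $h'=ih$, we have $\operatorname{Hess}\rho(u)[h',h']\le-2\rho+\|g\|^2/(2\rho)$.*
2. *If $\|g\|\le\rho$ and $r^2=\rho/(16\|A\|^2)$, one of the four lines $[u+i^krh]$ has squared residual at most $\rho-\rho^2/(48\|A\|^2)$.*

*Take the step in 2 whenever $\|g\|\le\rho$, and follow the flow otherwise. From every start, $\rho\le\varepsilon^2$ is then reached after flow time at most $\varepsilon^{-2}$ and at most $1+48\|A\|^2\varepsilon^{-2}$ steps.*

*Proof.* We have $g=2J^*R$, and $J$ is square. Hence $\|Jh\|^2\le\|g\|^2/(4\rho)$. Expansion along $u\cos t+h\sin t$ gives
$$\tfrac12\operatorname{Hess}\rho(u)[h,h]=\|Bh\|^2-\rho-|u^*Bh+h^*R|^2 .$$
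The mean of this expression over $h$ and $ih$ is $\|Jh\|^2-\rho-|h^*R|^2$, which proves 1.

Next,
$$(B-r\,u^*Bh)(u+rh)=R+rJh-r^2(u^*Bh)h .$$
Replace $h$ by $i^kh$ and average the squared norm over $k$. The result is at most $\rho+r^2\rho/4+4r^4\|A\|^2=\rho(1+r^2/2)$. Since $r^2\le1/16$, division by $1+r^2$ gives at most $\rho(1-r^2/3)$, which proves 2.

Each step increases $1/\rho$ by at least $1/(48\|A\|^2)$. While $\|g\|>\rho$, the flow increases $1/\rho$ at rate at least one. ∎

## 3. Escape time for normal matrices

We now return to the unmodified flow.

**Theorem 3.1.** *Let $A$ be normal with spectral diameter $D>0$, and let $u(0)$ be Haar-distributed. For every $T\ge0$,*
$$\boxed{\ \mathbb E\exp\Bigl(8\int_0^T\rho(u(t))\,dt\Bigr)\le2\bigl(1+3\sqrt n\,D^2T\bigr)^2.\ } \tag{3.1}$$
*Consequently, for $0<\varepsilon\le D$ and $0<\delta<1$,*
$$\tau_\varepsilon\le\frac1{4\varepsilon^2}\log\frac{3nD^4}{\delta\varepsilon^4}$$
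*with probability at least $1-\delta$. If $D/\varepsilon$ stays bounded as $n\to\infty$, then $\tau_\varepsilon\le(1+o(1))(\log n)/(8\varepsilon^2)$ with probability tending to one.*

We may assume that $A=\operatorname{diag}(\lambda_i)$ and $\sum\lambda_i=0$. Then $|\lambda_i|\le D$. The weights $p_i=|u_i|^2$ start uniformly on the simplex, and (2.1) gives
$$\dot p_i=4p_i\bigl(\rho-|\lambda_i-z|^2\bigr). \tag{3.2}$$
Let $Z(p)$ be the exponential in (3.1) for the trajectory starting at $p$. Identify $\mathbb C$ with $\mathbb R^2$, and for $\xi\in\mathbb R^2$ let $p^\xi$ be the probability vector proportional to $(p_ie^{\xi\cdot\lambda_i})_i$.

The following lemma combines the planar representation in [1, Proposition 4.4] with Liouville's formula, a classical tool for replicator equations [11].

**Lemma 3.2.** *For every $p$ and $r>0$, we have $\int_{|\xi|\le r}Z(p^\xi)\,d\xi\le\pi(r+8DT)^2$.*

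*Proof.* Put
$$b(t,\xi)=\nabla_\xi\log\sum_ip_ie^{\xi\cdot\lambda_i-4t|\lambda_i|^2}.$$
By (3.2), the trajectory starting at $p^\xi$ has weights proportional to $p_ie^{\xi(t)\cdot\lambda_i-4t|\lambda_i|^2}$, where $\dot\xi=8b(t,\xi)$ and $\xi(0)=\xi$. The vector $b$ is the mean of the eigenvalues under these weights, and its Jacobian matrix is their covariance. Thus $|b|\le D$ and $\operatorname{div}b=\rho$.

The diffeomorphism $\xi(0)\mapsto\xi(T)$ therefore has Jacobian determinant $Z(p^\xi)$. It maps the disk of radius $r$ into the disk of radius $r+8DT$. Compare areas. ∎

*Proof of Theorem 3.1.* If $p$ is uniform, the vector proportional to $(a_ip_i)_i$ has density $\prod a_i^{-1}(\sum p_i/a_i)^{-n}$ relative to the uniform law [1, Proposition 7.2]. For $a_i=e^{\xi\cdot\lambda_i}$ the product equals one. The numbers $\xi\cdot\lambda_i$ lie in an interval of length $|\xi|D$, so Hoeffding's lemma gives
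$$\Bigl(\sum_ip_ie^{-\xi\cdot\lambda_i}\Bigr)^{-n}\ge\exp\bigl(n\,\xi\cdot z(p)-n|\xi|^2D^2/8\bigr).$$
Choose $r^2=8/(nD^2)$ and take expectations in Lemma 3.2. Pairing $\xi$ with $-\xi$ and using $\cosh\ge1$, we obtain
$$\pi(r+8DT)^2\ge\mathbb E\,Z\cdot\int_{|\xi|\le r}e^{-|\xi|^2/r^2}d\xi=\pi r^2(1-e^{-1})\,\mathbb E\,Z .$$
Since $8DT/r=\sqrt{8n}\,D^2T$, this proves (3.1).

Put $s=8\varepsilon^2T$. Markov's inequality gives
$$\mathbb P\{\tau_\varepsilon>T\}\le2n(D/\varepsilon)^4(1+3s/8)^2e^{-s}\le3n(D/\varepsilon)^4e^{-s/2}.$$
The last bound gives the second assertion. The middle bound with $s=\log n+3\log\log n$ gives the third. ∎

**Example 3.3.** The constant $1/8$ is optimal. Let the spectrum consist of the cube roots of unity, each with multiplicity $n/3$. Then $\rho=1-|z|^2$, and the total weight of the root $\lambda$ is $(1+2\lambda\cdot z)/3$. Equation (3.2) gives $\dot z=8Qz$, where the covariance matrix $Q$ has norm at most $(1+2|z|)/2$. Moreover, $\mathbb E|z(0)|^2=1/(n+1)$ by [1, Proposition 7.1].

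Fix $0<\eta<1$ and put $\varepsilon^2=1-\eta^2$. With probability tending to one,
$$\tau_\varepsilon\ge\frac{\log(\eta/|z(0)|)}{4(1+2\eta)}\ge\frac{(1-o(1))\log n}{8(1+2\eta)}.$$
Here $\eta$ can be arbitrarily small.

## 4. Escape time for nonnormal matrices

**Theorem 4.1.** *There is $c_0>0$ with the following property. For every sufficiently small $\varepsilon$ there is a real $n\times n$ matrix $A$, with $\|A\|\le4$ and $\log n\le\varepsilon^{-34}$, such that for a Haar-distributed start*
$$\mathbb P\bigl\{\tau_\varepsilon>\exp(c_0\varepsilon^{-2/3})\bigr\}\ge1-\varepsilon .$$

The matrix will be a direct sum of many long bidiagonal chains and a normal part. The beginning of each chain is a trap with positive residual. The directions that lead out of all the traps lie far along the chains, and they gain weight only if $z(u(t))$ stays nearly constant. Competition between the traps makes $z$ drift logarithmically in time, which prevents this. The normal part starts the motion.

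Below, $C$, $c$ and the constants in $O(\cdot)$ are absolute. We first fix a small constant $\kappa>0$, on which they do not depend. We then let $a=(2\varepsilon^2)^{1/3}$ tend to zero.

Let $S_s$ be the weighted shift on $\ell^2(\mathbb N_0)$ with $S_se_1=\sqrt s\,e_2$ and $S_se_k=e_{k+1}$ for $k\ne1$.

**Lemma 4.2.** *For small $s\ge0$ and small $|\zeta|$, the operator $(S_s-\zeta)^*(S_s-\zeta)$ has a simple eigenvalue $f(s,|\zeta|^2)\le1/4$, and the rest of its spectrum lies in $[1/2,\infty)$. The function $f$ is analytic near the origin, and*
$$f(s,q)=(s+q^2)(1+O(q)),\qquad f_s=1+O(q),\qquad f_q=2q+O(s+q^2).$$
*The unit eigenvector $\psi$ can be chosen within $1/10$ of $e_1$, with bounded derivative in $\zeta$. It satisfies $\psi^*(\zeta-S_s)\psi=\zeta f_q$.*

*Proof.* At $\zeta=0$ the operator is $\operatorname{diag}(1,s,1,1,\dots)$, so analytic perturbation theory applies. Conjugation by diagonal unitaries shows that the eigenvalue is invariant under rotations of $\zeta$ and under $\sqrt s\mapsto-\sqrt s$. It is therefore analytic in $s$ and $q=|\zeta|^2$.

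Clearly $f(s,0)=s$. For $s=0$, a $2\times2$ Jordan block splits off. The corresponding part of the operator has determinant $q^2$ and trace $1+2q$, so $f(0,q)=q^2+O(q^3)$. These two facts give the expansions. The last identity is the first-order perturbation formula for $\partial/\partial\bar\zeta$. ∎

We now define the matrix. Put
$$\theta=a^{5/4},\quad\Lambda=a^{-50},\quad T=e^{\kappa/(10a)},\quad m=\lceil T^2\rceil,\quad L=m^2,\quad K=\lceil e^{\Lambda/a}\rceil .$$
For $0\le j\le N=\lfloor\kappa a^{-10}\rfloor$, put $x_j=ja^{10}$ and $s_j=a^3(1-x_j)$.

The *chain* $A_j$ is the compression of $S_{s_j}$ to $\operatorname{span}\{e_0,\dots,e_L\}$, plus $\operatorname{diag}(d_0,\dots,d_L)$. Here $d_k=x_j$ for $k\le4m$, after which $d_k$ increases linearly to $d_L=3$. Let
$$E=a\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}.$$
The matrix $A$ is the direct sum of

- $K$ copies of each $A_j$;
- $K\lceil e^{100a^2\Lambda}\rceil$ copies of $2E$;
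- $K\lceil e^{84a^2\Lambda}\rceil$ copies of $E$.

Then $\|A\|\le4$ and $\log n\le2a^{-51}\le\varepsilon^{-34}$. The copies of $2E$ and $E$ form the *normal part*, with eigenvalues $2a(-1\pm i)$ and $a(-1\pm i)$.

Write $z(t)=z(u(t))$ and $y=\operatorname{Re}z$. We lift the flow by writing $u=v/\|v\|$, where $v(0)$ is a standard complex Gaussian vector and
$$\dot v=-2H(z(t))v,\qquad \frac d{dt}\log\|v\|^2=-4\rho .$$
The *weight* of a group of coordinates is the squared norm of $u$ on that group. Let $P_j$ be the total weight of the copies of $A_j$, and let $P_*$ be the weight of the normal part.

Suppose a block $\alpha$ occurs $K_\alpha$ times. Let $v_1,\dots,v_{K_\alpha}$ be the corresponding components of $v(0)$, and put $\Sigma_\alpha=\sum v_iv_i^*$. In the Frobenius norm, $\mathbb E\|\Sigma_\alpha/K_\alpha-I\|_F^2\le(L+1)^2/K$. Hence, with probability at least $1-\varepsilon$,
$$\|\Sigma_\alpha/K_\alpha-I\|\le K^{-1/4}\quad\text{for all }\alpha .$$
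We work on this event, and the rest of the argument is deterministic. In particular, for every matrix $M$,
$$\tfrac12K_\alpha\|M\|_F^2\le\sum_i\|Mv_i\|^2\le2K_\alpha\|M\|_F^2. \tag{4.1}$$

**Lemma 4.3.** *We have $\rho\le5a^2$ at all times, and $|\operatorname{Im}z|\le a^{10}$ for $t\le400\Lambda$. For $t\le4\Lambda$,*
$$\|v\|^2\ge Ke^{20a^2\Lambda},\qquad -2a-o(a)\le y\le-a+o(a).$$
*Moreover, $y=-2a+o(a)$ on $[0,\Lambda/2]$ and $y=-a+o(a)$ on $[3\Lambda,4\Lambda]$.*

*Proof.* Initially, all but an exponentially small weight lies on the copies of $2E$. Hence $\rho(0)\le\|(A+2a)u(0)\|^2\le5a^2$.

Let $\widetilde A$ be the direct sum of one copy of each block, and let $M_\alpha(t)$ be the propagator of the lifted equation on the block $\alpha$. The density matrix $\sigma=\bigoplus M_\alpha\Sigma_\alpha M_\alpha^*/\|v\|^2$ satisfies
$$z=\operatorname{tr}(\widetilde A\sigma),\qquad \dot\sigma=-2(\widetilde H\sigma+\sigma\widetilde H)+4\operatorname{tr}(\widetilde H\sigma)\sigma,\qquad \widetilde H=(\widetilde A-z)^*(\widetilde A-z).$$
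On density matrices, this equation is Lipschitz in the trace norm with an absolute constant. Since $\widetilde A$ is real, $\bar\sigma$ is another solution, initially at distance $O(K^{-1/4})$ from $\sigma$. Gronwall's inequality gives $|\operatorname{Im}z|\le CK^{-1/4}e^{Ct}$, which is at most $a^{10}$ for $t\le400\Lambda$.

For $t\le4\Lambda$ we have $\|v\|^2\ge Ke^{100a^2\Lambda-20a^2t}\ge Ke^{20a^2\Lambda}$. The squared norm of $v$ on the chains is nonincreasing, so their weight is $o(a)$. Thus
$$y=-2aW_1-aW_2+o(a),$$
where $W_1$ and $W_2$ are the weights of the copies of $2E$ and $E$. It follows that
$$\frac d{dt}\log\frac{W_2}{W_1}=4(2ay+6a^2)+o(a^2)\in[7a^2,17a^2].$$
The initial value of this logarithm is $-16a^2\Lambda+O(1)$, and the last assertion follows. ∎

Define
$$\phi(x,z)=f\bigl(a^3(1-x),|z-x|^2\bigr),\qquad G_j(t)=\int_0^t\phi(x_j,z),$$
$$\Psi(t)=\min_jG_j(t),\qquad \Pi(t)=\min_{0\le d\le3}\int_0^t(|z-d|-1)^2 .$$
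Let $t_*\le T$ be the largest time such that
$$|z|\le2\kappa\quad\text{and}\quad KLe^{-4\Pi}\le a^{40}\|v\|^2\qquad\text{on }[0,t_*]. \tag{4.2}$$
Lemma 4.3 gives $t_*>4\Lambda$. We will show that $t_*=T$.

**Lemma 4.4.** *For $t\le t_*$,*
$$\|v\|^2\ge cKe^{-4\Psi-2\sqrt t},\qquad P_j\le CLe^{-4(G_j-\Psi)+2\sqrt t}+Ca^{40}.$$
*The coordinates $k>3m$ of all the chains have total weight $O(a^{30})$.*

*Proof.* The propagator $M_j$ of the chain $A_j$ has a tridiagonal generator of norm at most $50$. Suppose two such generators agree on the indices within distance $m$ of $k$. Their Dyson series applied to $e_k$ then agree through order $m$. The two solutions therefore differ by at most
$$2\sum_{r>m}(50T)^r/r!\le e^{-m}.$$
Note that $e^{-m}$ is negligible compared with both $e^{-2\Pi}$ and $e^{-2G_j-\sqrt t}$.

Let $k>2m$. We compare with the compression of the generator to the window $|i-k|\le m$. On this window $|d_i-d_k|\le4/m$. The shift is isometric there unless the window contains $L$, in which case it is a contraction and $|z-d_k|>1$. In both cases the compression of $(A_j-z)^*(A_j-z)$ is at least $(|z-d_k|-1)^2-C/m$. Hence
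$$\|M_je_k\|\le3e^{-2\Pi}.$$

Let $k\le2m$. We compare with the propagator $\widehat M_j$ for $x_j+S_{s_j}$, whose norm is at most $e^{-2G_j}$. This gives $\|M_je_k\|\le e^{-2G_j}+e^{-m}$. The Dyson series also shows that the part of $M_je_k$ beyond index $3m$ has norm at most $e^{-m}$.

For a lower bound, write $\widehat M_je_1=\alpha\psi+\beta$ with $\beta\perp\psi$. Here $\psi(t)$ is the eigenvector from Lemma 4.2, with its phase chosen so that $\psi^*\dot\psi=0$. We have $\|\dot\psi\|\le C|\dot z|\le C\|g\|\le Ca$, and
$$\dot\alpha=-2\phi(x_j,z)\alpha+\dot\psi^*\beta,\qquad \frac d{dt}\|\beta\|\le-\|\beta\|+\|\dot\psi\|\,|\alpha| .$$
Since $\phi\le1/4$, the initial inequality $\|\beta\|\le|\alpha|$ persists. By (2.1), $\int_0^t\|\dot\psi\|\le C\sqrt{t\rho(0)}\le\sqrt t$. Therefore $|\alpha|\ge\frac12e^{-2G_j-\sqrt t}$, and
$$\|M_je_1\|\ge\tfrac14e^{-2G_j-\sqrt t}.$$
Inserting these estimates in (4.1) and using (4.2) proves the lemma. ∎

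Call a time *good* if $\|g\|\le a^{10}$. By (2.1), the other times have total measure at most $a^{-20}$. They form a fraction at most $a^{30}$ of $[0,t]$ when $t\ge\Lambda$. Call a chain *active* if $P_j\ge a^{20}$. The inactive chains have total weight at most $a^{10}$.

**Lemma 4.5.** *For $t\le t_*$,*
$$\rho\ge P_*\min_\lambda|z-\lambda|^2+(1-P_*)\min_j\phi(x_j,z)-Ca^{15}, \tag{4.3}$$
*where $\lambda$ runs over the four eigenvalues of the normal part. At a good time $t\le t_*$ the following hold.*

1. *We have $y\ge-2a-\theta$. If $y>\theta$, some active chain has $x_j\ge y-\theta$.*
2. *If $P_*\le a^{10}$, then $|\operatorname{Im}z|\le\theta$, and some active chain has $x_j\le y+\theta$.*

*Proof.* Deleting the coordinates $k>3m$ changes $u$ by $O(a^{15})$. On the resulting vector, $A$ and $H(z)$ act as if each $A_j$ were $x_j+S_{s_j}$. This gives (4.3).

At a good time, $\|(H(z)-\rho)u\|\le a^{10}$. Since $\rho\le5a^2$, the gap in Lemma 4.2 shows that $u$ is within $O(a^{10})$ of a vector whose chain components are multiples of the corresponding eigenvectors $\psi$. Let $P_\lambda$ be the weight of the eigenvalue $\lambda$ of the normal part. The identity $u^*(z-A)u=0$ becomes
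$$\sum_\lambda P_\lambda(z-\lambda)+\sum_jP_j\,(z-x_j)\,f_q\bigl(s_j,|z-x_j|^2\bigr)=O(a^{10}).$$
If $|z-x_j|\ge\theta$, then $f_q\ge\theta^2/2$, because $s_j=o(\theta^2)$.

Suppose one of the assertions fails. Discard the inactive chains and, in case 2, the normal part. The real parts of the remaining terms, or their imaginary parts, then all have one sign. Each has modulus at least $\theta^3/2$ times its weight. This is impossible, since $\theta^3\gg a^{10}$. ∎

Write $\langle\cdot\rangle_t$ for the time average over $[0,t]$.

**Lemma 4.6.** *Let the chain $j$ be active at time $t\in[\Lambda,t_*]$. Put $\eta=x_j-y$, $\eta_\pm=\max(\pm\eta,0)$ and $q=|z-x_j|^2$, regarded as functions of time. Then*
$$\langle\eta_+q\rangle_t\ge a^3/10\qquad\text{if }j<N, \tag{4.4}$$
$$\langle\eta_+^3\rangle_t\le a^3+3\langle\eta_-q\rangle_t\qquad\text{if }j>0. \tag{4.5}$$

*Proof.* Since $\log L=O(1/a)$, Lemma 4.4 gives $G_j-\Psi\le\sqrt t\le a^{25}t$. Compare $G_j$ with $G_{j\pm1}$, using that $\partial_x^2\phi$ is bounded. We find that $\langle\partial_x\phi(x_j,z)\rangle_t$ is at least $-Ca^{10}$ if $j<N$, and at most $Ca^{10}$ if $j>0$.

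Now $\partial_x\phi=-a^3f_s+2\eta f_q$ and $|\eta|\le3\kappa$. Lemma 4.2 gives $q-Ca^3\le f_q\le3q+Ca^3$. For small $\kappa$ it follows that
$$2\eta_+^3-6\eta_-q-\tfrac54a^3\le\partial_x\phi\le6\eta_+q-\tfrac34a^3 .$$
Averaging proves both inequalities. ∎

*Proof of Theorem 4.1.*

*Step 1: the drift is slow.* Let $Y(t)$ be the supremum of $0$ and the values of $y$ at good times in $[0,t]$. Suppose that $|\operatorname{Im}z|\le\theta$ at all good times up to some $t_1\le t_*$. We claim that
$$Y(t)\le2a\log_2\frac t{2\Lambda}\qquad(4\Lambda\le t\le t_1). \tag{4.6}$$
Since $Y(4\Lambda)=0$, it suffices to prove $Y(t'')\le Y(t)+2a$ for $4\Lambda\le t<t''\le\min(2t,t_1)$.

If this fails, choose a good $t'\in(t,t'']$ with $y(t')>Y(t'')-\theta$. Lemma 4.5 gives a chain active at $t'$ with $x_j>Y(t'')-2\theta>0$. At all good times up to $t'$ we have $\eta_-\le2\theta$, so $\langle\eta_-q\rangle_{t'}=O(\theta^3)=o(a^3)$. At good times up to $t$ we have $\eta\ge2a-2\theta$, so $\langle\eta_+^3\rangle_{t'}\ge3a^3$. This contradicts (4.5).

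*Step 2: the normal part disappears.* By Lemma 4.3, Step 1 applies with $t_1=\min(400\Lambda,t_*)$. Together with Lemma 4.5 it gives $|z|\le16a$ at good times up to $t_1$. Hence
$$\Psi(t)\le G_0(t)\le3a^3t\qquad\bigl(4\Lambda\le t\le\min(400\Lambda,t_*)\bigr). \tag{4.7}$$
Suppose that $t_*\ge t_0:=200\Lambda$. Lemma 4.4 and (4.7) give $\|v(t_0)\|^2\ge Ke^{-a^2\Lambda}$. Therefore
$$4t_0\rho(t_0)\le\log\frac{\|v(0)\|^2}{\|v(t_0)\|^2}\le102a^2\Lambda,$$
and $\rho\le a^2/4$ from $t_0$ onward.

On $[0,t_0]$ we have $|z-\lambda|\ge a-a^{10}$ for each eigenvalue $\lambda$ of the normal part. The squared norm of $v(t_0)$ on that part is thus at most $CKe^{100a^2\Lambda-3a^2t_0}$. Hence $P_*(t_0)\le e^{-a^2\Lambda}$.

At all times,
$$\frac d{dt}\log P_*\le4\bigl(\rho-\min_\lambda|z-\lambda|^2\bigr).$$
After $t_0$, as long as $P_*\le a^{10}$, Lemma 4.5 makes the right side negative at good times. At other times it is at most $1$. By continuity,
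$$P_*\le\exp(-a^2\Lambda+a^{-20})<a^{10}\qquad\text{on }[t_0,t_*].$$
Thus, whether or not $t_*\ge t_0$, we have $|\operatorname{Im}z|\le\theta$ at all good times up to $t_*$. So (4.6) holds up to $t_*$. In particular, $Y(t_*)\le2a\log_2T\le\kappa/3$.

*Step 3: the drift suppresses the far ends of the chains.* Fix $t\in[4\Lambda,t_*]$. We prove that
$$\Pi(t)-\Psi(t)\ge a^3t. \tag{4.8}$$
Let $V$ be the variance of $y$ over $[0,t]$. For $d\ge1/2$ we have $|z-d|=d-y+O(|\operatorname{Im}z|^2)$, and $\langle|\operatorname{Im}z|^4\rangle_t\le2a^5$. For $d<1/2$ we have $(|z-d|-1)^2\ge1/16\ge V$. Consequently,
$$\Pi(t)\ge t\,(V/2-a^4). \tag{4.9}$$
If $t\le400\Lambda$, the last assertion of Lemma 4.3 gives $V\ge ca^2$. Then (4.8) follows from (4.7) and (4.9).

Let $t>400\Lambda$. By Chebyshev's inequality there is a good $t'\in[t/2,t]$ at which $y'=y(t')$ satisfies $(y'-\langle y\rangle_t)^2\le3V$. Then
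$$\langle(y-y')^2\rangle_t\le4V,\qquad\langle(y-y')^2\rangle_{t'}\le8V .$$
Since $t'>t_0$, Lemma 4.5 gives a chain active at $t'$ with $x_j\le y'+\theta$. As $y'\le\kappa/3$, we have $j<N$. Inequality (4.4) yields
$$\frac{a^3}{10}\le\bigl\langle(|y-y'|+\theta+|\operatorname{Im}z|)^3\bigr\rangle_{t'}\le C\kappa V+C\theta^3 .$$
Hence $a^3\le C\kappa V$.

Since $-\theta\le y'\le\kappa/3$, we can choose $i$ with $|x_i-y'|\le\theta$. Lemma 4.2 gives
$$\frac{\Psi(t)}t\le2a^3+2\langle|z-x_i|^4\rangle_t\le3a^3+C\kappa^2V\le C\kappa V .$$
For sufficiently small $\kappa$, this and (4.9) give $\Pi(t)-\Psi(t)\ge tV/4\ge a^3t$.

*Step 4: conclusion.* At time $t_*$, Lemma 4.4 and (4.8) give
$$KLe^{-4\Pi}/\|v\|^2\le CL\exp\bigl(-4a^3t_*+2\sqrt{t_*}\bigr)<a^{40}.$$
If $|z(t_*)|=2\kappa$, then $|z-x_j|\ge\kappa$ for all $j$, and (4.3) gives $\rho\ge c\kappa^4$. This contradicts $\rho\le5a^2$. Both inequalities in (4.2) are therefore strict at $t_*$, so $t_*=T$.

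Finally, $P_*(T)\le a^{10}$, and $\phi(x_j,z)\ge\frac34a^3$ for all $j$ when $\kappa$ is small. By (4.3),
$$\rho(u(T))>a^3/2=\varepsilon^2 .$$
Since $\rho$ is nonincreasing, $\tau_\varepsilon>T=\exp(c_0\varepsilon^{-2/3})$ with $c_0=2^{-1/3}\kappa/10$. ∎

## References

[1] E. Shen, *Rayleigh-Residual Flow I: Normal Matrices*, arXiv:2609.24901.

[2] J. V. Burke, A. S. Lewis, and M. L. Overton, *Optimization and pseudospectra, with applications to robust stability*, SIAM J. Matrix Anal. Appl. 25 (2003), 80–104.

[3] H. D. Cornean, H. Garde, A. Jensen, and H. K. Knörr, *A local directional growth estimate of the resolvent norm*, arXiv:1808.04419. See also H. Cornean, H. Garde, and A. Jensen, *On the directional growth of the resolvent norm*, arXiv:2602.18211.

[4] P. A. Griffiths, *Hermitian differential geometry, Chern classes, and positive vector bundles*, in Global Analysis, Univ. Tokyo Press, 1969, 185–251.

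[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid saddle points*, arXiv:1710.07406.

[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, arXiv:1705.10412.

[7] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, *Exponential lower bounds for fictitious play in potential games*, arXiv:2310.02387.

[8] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, *(Doubly) exponential lower bounds for follow the regularized leader in potential games*, arXiv:2601.23248.

[9] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[10] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Univ. Bologna, 1984, 115–117.

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge Univ. Press, 1998.
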